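# Sparse suboptimal solutions to weight-decay learning: an elementary point of view

Claude

*Autonomous unpublished manuscript*

**Abstract** The bounds of Gnecco and Sanguineti on the accuracy of weight-decay learning with a prescribed number of kernel units are given a short, self-contained proof. The regularized error is expanded at its minimum point, and the smallest coefficients of that point are deleted. The same argument covers weight decay and its combination with Tikhonov's regularization. It also replaces the original bounds, of the form $A/\sqrt n+B/n$, by $B/(2n)$ with the same constant $B$.

**Keywords** Weight decay · Kernel methods · Sparse approximation · Thresholding · Error bounds

## 1 Introduction

Many learning methods fit a sample $\mathbf z=\{(x_i,y_i): i=1,\dots,m\}$ by minimizing the sum of a penalty and the *empirical error*

$$
\mathcal E_{\mathbf z}(f)\triangleq\frac1m\sum_{i=1}^m\big(f(x_i)-y_i\big)^2 .
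$$

In *weight decay*, $f$ is a linear combination of computational units and the penalty is proportional to the sum of the squared coefficients (Krogh and Hertz 1992). When the units are kernel functions centered at the input data, the optimal combination generally uses all $m$ of them. One then asks how much accuracy is lost if only $n<m$ units are allowed.

Gnecco and Sanguineti (2009, Theorem 3) bounded the increase of the regularized error by $A/\sqrt n+B/n$, with explicit $A$ and $B$, and deduced a bound on the distance from the optimal solution. Their Theorem 4 does the same for a mixed weight-decay/Tikhonov penalty. The proofs follow the scheme of Kůrková and Sanguineti (2005a,b), which combines a modulus of continuity, a modulus of convexity, and a form of the Maurey–Jones–Barron approximation theorem (see Barron 1993). Related estimates appear in Kůrková and Sanguineti (2008) and Gnecco and Sanguineti (2010).¹

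Here both theorems are derived, with their full constants, from two observations. First, the regularized error is quadratic, so its expansion at the minimum point has no linear term. Second, the quantity $\|\mathbf c\|_1^2-\|\mathbf c\|_2^2$ that governs the bounds is a sum over pairs of coefficients. If the $n$ largest coefficients are kept, each deleted one is paired in this sum with at least $n$ coefficients of no smaller modulus.

The underlying ideas have precedents. Keeping the largest coefficients is the classical argument behind the inequality often named after Stechkin (see Dũng et al. 2018, Sect. 7.4, for its history). For orthonormal bases, bounds involving both the 1-norm and the 2-norm were obtained by Kůrková et al. (1998) and Kůrková and Sanguineti (2001). Rates of order $1/n$ for sparse minimization of quadratic or smooth objectives are also known, through greedy iterations or random sampling (Zhang 2002; Shalev-Shwartz et al. 2010). Our contribution is the direct proof, which needs no iteration, randomization, or approximation theorem.

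Section 2 fixes the notation, and Sect. 3 contains the whole proof. Section 4 reads off the theorems of Gnecco and Sanguineti and compares the two arguments. Section 5, which those theorems do not need, finds the best numerical constant. Section 6 concludes.

¹ The full text of the 2010 paper was not available to us. The comparison in Sect. 4 is with the 2009 proofs, which are the only proofs of the two theorems that we know.

## 2 Preliminaries

Let $K$ be a positive-definite kernel on a nonempty set $X$, with $s_K\triangleq\sup_{x\in X}\sqrt{K(x,x)}<\infty$, and write $K_x\triangleq K(x,\cdot)$. The associated reproducing kernel Hilbert space has inner product $\langle\cdot,\cdot\rangle_K$ and norm $\|\cdot\|_K$, and its elements satisfy $h(x)=\langle h,K_x\rangle_K$.

As in Gnecco and Sanguineti (2009), the Gram matrix $\mathcal K[\mathbf x]\triangleq(K(x_i,x_j))_{i,j=1}^m$ is taken to be positive definite, i.e., the inputs are distinct. Its extreme eigenvalues are $\lambda_{\min}\le\lambda_{\max}$. Put $G\triangleq\{K_{x_1},\dots,K_{x_m}\}$. Each $h\in\operatorname{span}G$ has a unique coefficient vector $\mathbf c_h\in\mathbb R^m$, and $\operatorname{span}_nG$ consists of the functions with at most $n$ nonzero coefficients. The Cauchy–Schwarz inequality and the definition of $\lambda_{\max}$ give

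$$
h(x_i)^2\le s_K^2\|h\|_K^2,
\qquad
\|h\|_K^2=\mathbf c_h^\top\mathcal K[\mathbf x]\,\mathbf c_h\le\lambda_{\max}\|\mathbf c_h\|_2^2 .
\tag{1}
$$

For $\mu\ge0$ and $\nu>0$, define on $\operatorname{span}G$ the functional

$$
\Phi(f)\triangleq\mathcal E_{\mathbf z}(f)+\mu\|f\|_K^2+\nu\|\mathbf c_f\|_2^2 .
\tag{2}
$$

Given $\gamma>0$, the choice $(\mu,\nu)=(0,\gamma)$ is *weight decay*, and $(\mu,\nu)=(\gamma/2,\gamma/2)$ is the *mixed technique*. As a function of $\mathbf c_f$, $\Phi$ is continuous and at least $\nu\|\mathbf c_f\|_2^2$, so it attains its minimum.

## 3 Accuracy of suboptimal solutions

The following theorem treats both techniques at once.

**Theorem 1** *In the setting of Sect. 2, let $f^o$ minimize $\Phi$ over $\operatorname{span}G$, let $\mathbf c=(c_1,\dots,c_m)$ be its coefficient vector, and set*

$$
\Delta\triangleq\|\mathbf c\|_1^2-\|\mathbf c\|_2^2,\qquad
L\triangleq(s_K^2+\mu)\lambda_{\max}+\nu,\qquad
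\ell\triangleq\mu+\frac{\nu}{\lambda_{\max}} .
$$

*Then the following hold for each integer $n$ with $1\le n<m$.*

*(i)*
$$
\inf_{f\in\operatorname{span}_nG}\Phi(f)-\Phi(f^o)\le\frac{L\Delta}{2n}.
$$

*(ii) If $\varepsilon_n\ge0$ and $f_n\in\operatorname{span}_nG$ satisfies $\Phi(f_n)\le\inf_{f\in\operatorname{span}_nG}\Phi(f)+\varepsilon_n$, then*

$$
\|f_n-f^o\|_K^2\le\frac1\ell\left(\frac{L\Delta}{2n}+\varepsilon_n\right).
$$

*Proof* For $h\in\operatorname{span}G$, the map $t\mapsto\Phi(f^o+th)$ is a polynomial of degree at most two. It is minimal at $t=0$, so it has no linear term. At $t=1$ this gives

$$
\Phi(f^o+h)-\Phi(f^o)=\frac1m\sum_{i=1}^m h(x_i)^2+\mu\|h\|_K^2+\nu\|\mathbf c_h\|_2^2 .
\tag{3}
$$

Hence, by (1),

$$
\ell\,\|h\|_K^2\;\le\;\Phi(f^o+h)-\Phi(f^o)\;\le\;L\,\|\mathbf c_h\|_2^2 .
\tag{4}
$$

(i) Number the data so that $|c_1|\ge\dots\ge|c_m|$. Then

$$
\Delta=2\sum_{i<j}|c_i||c_j|\;\ge\;2\sum_{j=1}^m(j-1)\,c_j^2\;\ge\;2n\sum_{j>n}c_j^2 .
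\tag{5}
$$

For $h=-\sum_{j>n}c_jK_{x_j}$ we therefore have $f^o+h\in\operatorname{span}_nG$ and $\|\mathbf c_h\|_2^2\le\Delta/(2n)$. The upper bound in (4) gives the claim.

(ii) By the lower bound in (4) with $h=f_n-f^o$, and by (i),

$$
\ell\,\|f_n-f^o\|_K^2\le\Phi(f_n)-\Phi(f^o)\le\frac{L\Delta}{2n}+\varepsilon_n .
\qquad\square
$$

Identity (3) also shows that the minimum point $f^o$ is unique.

## 4 Comparison with the estimates of Gnecco and Sanguineti

The original bounds involve a polynomial $\alpha(t)\triangleq b_1t+b_2t^2$ and a factor $\kappa$. Here

$$
b_1\triangleq2\Big(\sqrt{\lambda_{\max}}\,\|f^o\|_K\,s_K^2+\sqrt{\lambda_{\max}}\,s_K\max_i|y_i|+r\|\mathbf c\|_2\Big),
\qquad
b_2\triangleq\lambda_{\max}s_K^2+r,
$$

with $r$ and $\kappa$ as in Table 1. (For the mixed technique, Gnecco and Sanguineti call this polynomial $\beta$.)

**Table 1** Constants for the two learning techniques

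| Technique | $(\mu,\nu)$ | $r$ | $\kappa$ | $1/\ell$ |
|---|---|---|---|---|
| Weight decay | $(0,\gamma)$ | $\gamma$ | $\dfrac{\lambda_{\max}}{\gamma}$ | $\dfrac{\lambda_{\max}}{\gamma}$ |
| Mixed | $\left(\dfrac\gamma2,\dfrac\gamma2\right)$ | $\dfrac\gamma2(\lambda_{\max}+1)$ | $\dfrac{2\lambda_{\max}}{\gamma(\lambda_{\min}+1)}$ | $\dfrac{2\lambda_{\max}}{\gamma(\lambda_{\max}+1)}$ |

**Corollary 1** (Gnecco and Sanguineti 2009, Theorems 3 and 4) *Let $\gamma>0$, let $\Phi$ correspond to either row of Table 1, and let $f^o$, $\Delta$, $n$, $\varepsilon_n$, and $f_n$ be as in Theorem 1. Then*

*(i)*
$$
\inf_{f\in\operatorname{span}_nG}\Phi(f)-\Phi(f^o)\le\alpha\big(\sqrt{\Delta/n}\big);
$$

*(ii)*
$$
\|f_n-f^o\|_K^2\le\kappa\Big[\alpha\big(\sqrt{\Delta/n}\big)+\varepsilon_n\Big].
$$

*Proof* In both rows $L=b_2$ and $1/\ell\le\kappa$. Since $b_1\ge0$, we have $L\Delta/(2n)\le\alpha(\sqrt{\Delta/n})$. Apply Theorem 1. $\square$

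The original proof has three components, each of which is replaced by a single inequality above.

- **Continuity.** Propositions 4(ii) and 5(ii) of Gnecco and Sanguineti (2009) estimate a modulus of continuity at an arbitrary point, which is the source of the term $b_1t$. Only the minimum point is needed, and there the upper bound in (4) applies.
- **Convexity.** Their Propositions 4(i) and 5(i) compute moduli of convexity, which are then combined with general results on uniformly convex functionals. The lower bound in (4) replaces these steps and comes from the same identity (3).
- **Approximation.** Their Theorem 2, a case of the Maurey–Jones–Barron theorem, is quoted from earlier work. Line (5) proves what is needed, with half the squared error.

The explicit formulas for the optimal coefficients are not used. Since $\Delta$ is the same quantity as in the original theorems, the upper bounds on $\Delta$ in terms of the output data given by Gnecco and Sanguineti can be inserted into Theorem 1 unchanged.

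## 5 Tightness of the estimates

The last inequality in (5) discards the first $n$ terms. Retaining them yields the best numerical constant, and shows that the short proof misses it by a factor smaller than two.

**Proposition 1** *Let $\mu\ge0$, $\nu>0$, and $n\ge1$.*

*(i) Both parts of Theorem 1 remain true with $4n-2$ in place of $2n$.*

*(ii) In neither part can $4n-2$ be replaced by a larger number that is valid for all kernels and samples.*

*Proof* (i) Order the coefficients as in (5), and put $c_j=0$ for $j>m$. Pair each $j\in\{n+1,\dots,2n\}$ with $j'=2n+1-j\in\{1,\dots,n\}$. Since $c_{j'}^2\ge c_j^2$,

$$
(j'-1)c_{j'}^2+(j-1)c_j^2\ge(2n-1)c_j^2 .
$$

For $j>2n$ we have $j-1\ge2n-1$. The first inequality in (5) therefore gives $\Delta\ge(4n-2)\sum_{j>n}c_j^2$, and the rest of the proof of Theorem 1 is unchanged.

(ii) Take $m=2n$, $X=\{1,\dots,m\}$, $x_i=i$, and $y_i=1$. For $\sigma>0$, let $K(u,v)=\sigma$ if $u=v$ and $K(u,v)=0$ otherwise. Then $s_K^2=\lambda_{\max}=\sigma$. Writing $q\triangleq\mu\sigma+\nu$, we have $L=\sigma^2+q$, $\ell=q/\sigma$, and

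$$
\Phi(f)=\sum_{i=1}^m\left(\frac{(\sigma c_{f,i}-1)^2}{m}+q\,c_{f,i}^2\right).
$$

All coefficients of $f^o$ thus equal $a\triangleq\sigma/(\sigma^2+mq)>0$, and $\Delta=(4n-2)\,na^2$.

The right-hand side of (3) is now $(\sigma^2/m+q)\|\mathbf c_h\|_2^2$. Every element of $\operatorname{span}_nG$ has at least $n$ zero coefficients, so $f_n\triangleq a\sum_{i\le n}K_{x_i}$ minimizes $\Phi$ over $\operatorname{span}_nG$. It satisfies

$$
\Phi(f_n)-\Phi(f^o)=\Big(\frac{\sigma^2}{m}+q\Big)\frac{\Delta}{4n-2},
\qquad
\|f_n-f^o\|_K^2=\frac{\sigma\Delta}{4n-2}.
$$

The ratios of these quantities to the bounds from (i), with $\varepsilon_n=0$, are $(\sigma^2/m+q)/(\sigma^2+q)$ and $q/(\sigma^2+q)$. Both tend to $1$ as $\sigma\to0$, because $q\ge\nu>0$. $\square$

## 6 Conclusions

The accuracy estimates of Gnecco and Sanguineti for weight decay and for the mixed technique follow from the expansion (3) and the count of pairs (5). Under the same hypotheses, this argument removes the term of order $1/\sqrt n$ and halves the term of order $1/n$. It also identifies a model that meets the bound, namely the optimal solution truncated to its $n$ coefficients of largest modulus.

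The truncated model presupposes knowledge of the optimal solution, so the proof does not by itself reduce the cost of training. As in the original theorems, the centers of the units are drawn from the input data. Comparison with an optimum over freely chosen centers is not addressed.
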